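# Instance-Optimal Lossless Decoding from a Hierarchy of Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of cheap models can accelerate a language model without changing its output distribution. Existing analyses tune a fixed algorithm using acceptance rates, and leave open how fast the same models could decode. We answer this question for every hierarchy, up to a universal constant, when model states are independent and identically distributed across contexts. Each model has a *deferral curve*, which records how often it must ask for help to keep its risk below a given tolerance. The optimal latency is the cost of the cheapest way to divide one unit of tolerance among the models. We give an algorithm that attains this value and a matching lower bound for all adaptive, randomized, lossless algorithms. Acceptance rates do not determine the answer. For a target of cost $c$, two hierarchies whose costs and rejection rates agree up to constants can have optimal latencies $\Theta(\sqrt c)$ and $\Theta(\log^2 c)$.

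## Introduction

A transformer can score a whole string in about the time it needs to generate one token. Speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023) exploits this by letting a small model write and a large model check. When many models are available, such as the early exits of one network, they can check one another. Mohri et al. (2025) formalize this as Hierarchical Speculative Decoding (HSD), and compute its best configuration from the costs and pairwise acceptance rates.

The best configuration of one algorithm need not be the best use of the models. Mohri et al. suggest adapting the hierarchy to the prompt, and a decoder can adapt much more than that. It can call a large model when a small one is unsure, skip levels, weigh tokens jointly, or return to an abandoned draft. We ask: *given these particular models, what is the smallest latency of any lossless decoder?*

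For greedy decoding our answer is easy to state. Let $c_j$ be the cost of model $j$, with costs rounded to a geometric sequence. Let $\mathrm{err}_j$ be the posterior probability that its best guess is wrong. The optimal latency is, up to a universal constant,

$$
\inf_{b_0+\dots+b_{K-1}\le 1}\ \sum_{j=0}^{K-1} c_{j+1}\,\mathbb E\min\{1,\mathrm{err}_j/b_j\}.
$$

For sampling, the expectation is replaced by the deferral curve of Definition 2.1. Our contributions are the two halves of this characterization.

1. **Algorithm.** Section 2 introduces Escalating Speculative Decoding (ESD), which attains the formula on every hierarchy.
2. **Lower bound.** Section 3 shows that no lossless algorithm improves on it by more than a constant, even one designed for the hierarchy at hand.

The constants do not depend on the vocabulary, the distributions, the costs, or the number of models. The last point is the main difficulty, since neither proof can afford to lose a constant at each level.

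## Related Work

**Hierarchies of drafters.** Several works stack drafters (Spector and Ré, 2023; Z. Chen et al., 2023; H. Sun et al., 2024). The closest to ours are Mohri et al. (2025) and Wang et al. (2025). Both derive latency formulas and select models within a prescribed draft-and-verify scheme. We optimize over all algorithms.

**Limits of speculation.** Yin et al. (2024) bound the number of rejections for a class of single-drafter algorithms. Z. Sun et al. (2025) introduce block verification and prove it optimal within the standard single-drafter loop. Pankratov and Alistarh (2025) and Pan (2026) determine how accepted length grows with the size of a draft tree. These bounds concern one verifier and do not address how to divide computation among many.

**Confidence and deferral.** Abstaining on uncertain inputs goes back to Chow (1970). Early exits and cascades use it to trade quality for speed (Schuster et al., 2022; Narasimhan et al., 2025). Huang et al. (2024) use confidence to end a single draft. Our result quantifies the value of confidence when no quality may be lost.

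**Multilevel methods.** When a model's risk does not vary with the context, our formula leads to sums of square roots, as in multilevel Monte Carlo (Giles, 2008) and multilevel checkpointing (Benoit et al., 2017). Our proofs borrow clipped estimation from Huber (1964), the squeeze method described by Devroye (1986), and the queueing argument of Kingman (1962).

## 1 Background

Let $\mathcal V$ be a finite vocabulary. A *hierarchy* consists of:

- a finite probability space of *states*;
- σ-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_K$, with $\mathcal F_0$ trivial;
- an $\mathcal F_K$-measurable distribution $p$ on $\mathcal V$;
- costs $0<c_1\le\dots\le c_K$, with $c_0=0$.

Here $\mathcal F_j$ represents the features computed by model $\mathcal M_j$, and $p$ is the target's next-token distribution. Early exits have nested features. Separate models whose costs at least double can be nested, at a factor of two in cost, by also running the smaller ones.

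Every context $x\in\mathcal V^*$ has an independent state. This is our version of the IID assumption of Leviathan et al. (2023) and Mohri et al. (2025). Pankratov and Alistarh (2025) make a similar one.

A call to $\mathcal M_j$ on a string costs $c_j$ and reveals the $\mathcal F_j$-information at every prefix of that string. An algorithm knows the hierarchy but not the states. It makes calls one at a time, adaptively and with private randomness. It is *lossless* if, given all states, its output $Y_{1:n}$ has the autoregressive law defined by $p$. The optimal latency is

$$
L^*=\liminf_{n\to\infty}\ \frac1n\inf_{\text{lossless}}\mathbb E[\text{total cost}].
$$

We assume $c_j=64^j$ for $j\ge1$. To arrange this, rescale so that $c_1=64$, and let the new $j$-th model be the best original model of cost at most $64^j$. Apart from the change of units, this alters $L^*$ by a factor of at most 64.

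Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $\mathcal F_j$, and let $p_j=\mathbb E_j\,p$. This is the prediction that minimizes cross-entropy given the features of $\mathcal M_j$. We assume $p_{K-1}\ne p$, since otherwise $\mathcal M_{K-1}$ is already the target. For a function $f$ of a token and a state, put

$$
\langle f\rangle=\mathbb E\sum_{y\in\mathcal V}f(y).
$$

We usually suppress $y$. All implicit constants are universal.

## 2 Escalating Speculative Decoding

### 2.1 Motivation

A drafter can be wrong in three ways that an acceptance rate does not distinguish. It may make a large error without warning, which is found only by periodic checks. It may know that it is unsure, in which case it can ask for help before writing more. Or it may make many small errors of both signs, which mostly cancel along a string.

A single token can mix these cases. We therefore split its probability into a part that the drafter trusts and a part that it defers.

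### 2.2 Preliminaries

**Definition 2.1 (Deferral curve).** Fix $j<K$ and a tolerance $b\in(0,1]$. The *trusted mass* $q$ of a token is the largest $\mathcal F_j$-measurable solution of

$$
q=\mathbb E_j\min\{p,\bar q\},\qquad \bar q=(1+b)q .
$$

If $q>0$, let $U(t)=\min\{t/q-1,\,b\}$. The case $q=0$ occurs exactly when $b\,\mathbb P_j(p>0)<\mathbb P_j(p=0)$. In that case let $U(t)=b$ for $t>0$ and $U(0)=-b\,\mathbb P_j(p>0)/\mathbb P_j(p=0)$.

The *clipped surprise* is $u=U(p)$, and the *deferral curve* is

$$
\rho_j(b)=\delta_j(b)/b,\qquad \delta_j(b)=\langle p\,u\rangle .
$$

**Lemma 2.2.** *Let $\delta=\delta_j(b)$, and let $d=\langle p_j-q\rangle$ be the deferred mass.*

*(a) We have $q\le p_j$, $\ -1\le u\le b$, $\ \mathbb E_ju=0$, and $\mathbb E_j(p-\bar q)_+=p_j-q$.*

*(b) We have $\delta=\langle(p-q)u\rangle=\langle qu^2\rangle+bd$. Moreover, $\langle p_ju^2\rangle\le\delta$ and $\langle pu^2\rangle\le2\delta$.*

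*(c) The function $\rho_j$ is positive and nonincreasing, and $\delta_j$ is nondecreasing.*

The proof is in Appendix A.1. By (b), $\rho_j(b)$ is the deferred mass plus $1/b$ times the squared relative error on the trusted mass. We can now state the main result.

**Theorem 2.3 (Optimal latency).** *For every hierarchy, $L^*=\Theta(\Lambda)$, where*

$$
\boxed{\ \Lambda=\inf\Big\{\sum_{j=0}^{K-1}c_{j+1}\,\rho_j(b_j)\ :\ b_j>0,\ \sum_{j=0}^{K-1} b_j\le1\Big\}.\ }
$$

This follows from Theorems 2.5, 2.7 and 3.1.

Given the curves, a one-dimensional search approximates $\Lambda$. Set $\delta_j(\beta)=\delta_j(1)$ for $\beta>1$. By Lemma 2.2(c), $\delta_j(\beta)/\beta^2$ is continuous and decreases strictly from $\infty$ to $0$. So for each $a>0$ there is a unique $\beta=\beta_j(a)>0$ with

$$
c_{j+1}\,\delta_j(\beta)=a\beta^2. \tag{1}
$$

Let $\lambda$ be the solution of $\sum_{j<K}\beta_j(\lambda)=1$.

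**Lemma 2.4.** $\Lambda\le\lambda\le4\Lambda$.

*Proof.* The choice $b_j=\beta_j(\lambda)$ has objective value $\lambda$. Now take any feasible $(b_j)$. If $\beta_j(\lambda)\ge b_j/2$, then $\lambda\beta_j(\lambda)=c_{j+1}\rho_j(\beta_j(\lambda))\le2c_{j+1}\rho_j(b_j)$. Hence $1\le\frac12+\frac2\lambda\sum_jc_{j+1}\rho_j(b_j)$. ∎

### 2.3 Main algorithm

**Parameters.** Let $H=2^{14}$. For $0\le j\le K$, set

$$
b_j=\frac13\sum_{i<K}2^{-|i-j|}\beta_i(\lambda),\qquad r_j=\frac{9H\lambda b_j}{64^{\,j+1}} .
$$

Let $q_j,\bar q_j,\delta_j,d_j$ be the quantities of Section 2.2 at tolerance $b_j$, with $q_K=p$ and $\delta_K=d_K=0$. Adjacent tolerances differ by a factor of at most two. Since $b_j\ge\beta_j(\lambda)/3$, we have $c_{j+1}\rho_j(b_j)\le9\lambda b_j$ for $j<K$. Thus

$$
\sum_jb_j\le1,\qquad d_j\le \frac{r_j}H,\qquad \delta_j\le \frac{b_jr_j}H,\qquad 32\le \frac{r_{j-1}}{r_j}\le128. \tag{2}
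$$

The base level $k$ is the least integer $k\ge0$ with $64^{k+1}\ge9H^2\lambda$. If $k\ge K$, we decode autoregressively, at cost $c_K=O(\lambda)$ per token. Otherwise we use levels $k,\dots,K$. Then $c_k=O(\lambda)$, and $r_j\le b_j/H$ for $j\ge k$.

**Points and symbols.** Add a stop token $\bot$, and define

$$
P_j=(1-r_j)p_j,\quad Q_j=(1-r_j)q_j\quad\text{on }\mathcal V,\qquad P_j(\bot)=r_j,\quad Q_j(\bot)=0 .
$$

A *point under $P_j$* is a pair $(y,s)$ with $0<s\le P_j(y)$. It is *trusted* if $s\le Q_j(y)$ and *doubtful* otherwise. Its *level-$j$ symbol* is $y$ if it is trusted, and $(y,s)$ if it is doubtful. The height of a trusted point is deliberately forgotten.

A doubtful point with $y\ne\bot$ is *escalated*. We call $\mathcal M_{j+1},\mathcal M_{j+2},\dots$ on its context until the first $l$ with $s\notin(Q_l(y),P_l(y)]$. The point is *doomed* if $s>P_l(y)$. Points with $y=\bot$ are doomed without any call. We store the outcome, so a point that stays doubtful at the next level is not escalated again.

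A *level-$j$ draft* has the following law. Draw a uniform point under $P_j$, record its symbol, and append its token to the context. Repeat, stopping after the first doomed point.

**Algorithm 1: Escalating Speculative Decoding**

```
DRAFT(j, x):
  out ← empty
  while out does not end in a doomed symbol:
    if j = k:
      call M_k on x + out              (no call is needed if k = 0)
      append to out the symbol of a uniform point under P_k
    else:
      ω ← DRAFT(j−1, x + out)
      call M_j on x + out + ω
      append SCAN(j, ω) to out
  return out

SCAN(j, ω):
  v ← uniform on (0,1]
  for t = |ω| down to 1:               (P, Q are evaluated at position t)
    if ω_t is doubtful: (y,s) ← ω_t
    else:               y ← ω_t;  s ← v · Q_{j−1}(y)
    if s > P_j(y):
      redraw (y,s) uniformly from {P_{j−1}(y) < s ≤ P_j(y)}
      delete all positions after t
    ω_t ← level-j symbol of (y,s)
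    if ω_t is doomed: delete all positions after t
    I ← (0, Q_j(y)] \ (Q_{j−1}(y), P_{j−1}(y)]
    if s ∈ I: v ← |I ∩ (0,s]| / |I|
    else:     v ← fresh uniform on (0,1]
  return ω
```

To decode, we concatenate outputs of DRAFT$(K,\cdot)$, dropping each final $\bot$, until we have $n$ tokens.

The scan runs backward and reuses one uniform variable, the *pointer* $v$. On trusted tokens this is a form of block verification (Z. Sun et al., 2025), and it lets small errors cancel. Because $r_j<r_{j-1}$, the pointer also tends to shrink as it moves backward. Rejections are therefore pushed toward the end of the draft, where they destroy little work.

**Theorem 2.5 (Correctness of ESD).** *Given all states, DRAFT$(j,x)$ returns a level-$j$ draft. In particular, ESD is lossless. In a scan, the pointer arriving at position $t$ is uniform and independent of the first $t$ input symbols.*

The proof is in Appendix A.2.

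### 2.4 Latency analysis

Let $T_j$ be the expected length of a level-$j$ draft, averaged over states. The key estimate, proved in Appendix A.3, is that a scan deletes only a small part of its input.

**Lemma 2.6.** *The expected output length of SCAN on a level-$(j-1)$ draft is at least $(1-b_{j-1}/2)\,T_{j-1}$.*

**Theorem 2.7.** *ESD generates $n$ tokens at expected cost $O(\Lambda)\,(n+1/r_K)$.*

*Proof.* By Theorem 2.5, the probability that a draft and scan return a given string of $t$ symbols depends only on the states at those $t$ positions. By downward induction on $j$, the expected number of level-$j$ drafts started at $x$, given all states, depends only on the states at proper prefixes of $x$. These are independent of the states used by a draft from $x$. We may therefore compute expected totals as if every draft met fresh states.

Let $N_j$ be the expected number of level-$j$ drafts. Then $n':=N_KT_K\le2n+1/r_K$. Lemma 2.6 gives $N_jT_j\ge(1-b_{j-1}/2)N_{j-1}T_{j-1}$. Since $\sum_jb_j\le1$, we get $N_jT_j\le2n'$ at every level. There are three kinds of calls.

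*Base calls.* These cost at most $2n'c_k=O(\lambda n')$.

*Verification calls.* A level-$j$ point is doomed with probability at most $r_j+d_j\le2r_j$. Hence $N_j\le4r_jn'$, and these calls cost $\sum_{j<K}c_{j+1}N_j=O(\lambda n')$.

*Escalation calls.* Level $j$ processes at most $2n'$ positions in expectation. At each of them, the point after any redraw is uniform under $P_j$. It causes a call to $\mathcal M_{l+1}$ only if it is doubtful at levels $j,\dots,l$ and, when $j>k$, not at level $j-1$. For fixed $l$, these sets of points are disjoint as $j$ varies, and their total expected area is at most $d_l$. The cost is at most $2n'\sum_lc_{l+1}d_l=O(\lambda n')$.

Lemma 2.4 completes the proof. ∎

### 2.5 Motivating example

Suppose first that $p$ is a point mass, as in greedy decoding. A token with $p_j(y)=\pi$ has $q=\pi$ if $(1+b)\pi\ge1$, and $q=0$ otherwise. Thus $\mathbb E_j[pu]=\min\{1-\pi,b\pi\}$. Summing over tokens, with $\mathrm{err}_j=1-\max_yp_j(y)$, gives

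$$
\rho_j(b)=\mathbb E\min\{1,(1+1/b)\,\mathrm{err}_j\}.
$$

This yields the formula in the introduction.

Now let $\mathcal V=\{\pm1\}$, and let $e_j$ be either $1/c_j$ or $1/\sqrt{c_j}$. Consider three hierarchies.

- **Hidden errors.** The target outputs $\prod_i\sigma_i$, where the signs are independent and $\mathbb P(\sigma_i=-1)=e_i$. Model $j$ sees $\sigma_1,\dots,\sigma_j$.
- **Announced errors.** The state contains a fair sign, which the target outputs, and an independent difficulty $\ell\in\{1,\dots,K\}$. Here $\mathbb P(\ell>j)=e_{j+1}$ for $1\le j<K$. Model $j$ sees $\min\{\ell,j+1\}$, and sees the sign if $\ell\le j$.
- **Diffuse errors.** The target is $p(\pm1)=\frac12(1\pm\sum_ie_i\sigma_i)$, with independent fair signs. Model $j$ sees $\sigma_1,\dots,\sigma_j$.

In all three, the rejection rate between models $1\le i<j$ is $\Theta(e_{i+1})$. The first two curves follow from the greedy formula. For the third, write $e=e_{j+1}$. There is no clipping when $b\ge2e$, so $\rho_j(b)=\Theta(e^2/b)$ in that range. For smaller $b$, monotonicity and $\mathbb E_j|u|\le2b$ give $\rho_j(b)=\Theta(e)$. Theorem 2.3 gives the following orders.

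| Errors | $\rho_j(b)$, $j\ge1$ | $L^*$ for $e_j=1/c_j$ | $L^*$ for $e_j=1/\sqrt{c_j}$ |
|---|---|---|---|
| Hidden | $\min\{1,e/b\}$ | $\log^2c_K$ | $\sqrt{c_K}$ |
| Announced | $e$ | $\log c_K$ | $\sqrt{c_K}$ |
| Diffuse | $\min\{e,e^2/b\}$ | $1$ | $\log^2c_K$ |

In the diffuse hierarchy, the target in HSD rejects each token it examines with probability $\Omega(e_K)$, and each rejection ends a call. For the last entry of the table, every configuration of HSD therefore has latency $\Omega(\sqrt{c_K})$, while ESD has latency $O(\log^2c_K)$.

## 3 Optimality among All Lossless Algorithms

**Theorem 3.1.** *There is a universal $\gamma>0$ such that, on every hierarchy and for every $n$, every lossless algorithm has expected cost at least $\gamma\Lambda n-c_K$.*

The proof places bets on the tokens that the algorithm explores. A bet on the clipped surprise $u_j$ is fair if the token was chosen before $\mathcal M_{j+1}$ saw its context. On a true sample from the target, the same bet is profitable. We arrange that no token holds negative credit, and that a call raises the expected total credit by at most a constant times its cost. The profit on the output must then have been paid for.

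Keeping credit nonnegative means forgiving losses. To make this cheap, each level bets only where the winnings of lower levels can cover it.

### 3.1 Preliminaries

Let $\varepsilon\le1/1800$ be a universal constant, fixed in Lemma 3.4. For $j<K$, put

$$
\xi_j=\sum_{i\le j}\beta_i(\lambda),\quad a_j=\varepsilon^2\lambda\xi_j^4,\quad \beta_j=\beta_j(a_j),\quad z_j=\frac{c_{j+1}}{\beta_j},\quad \Gamma_j=a_j\beta_j .
$$

We think of $z_j$ as the stake of level $j$ and of $\Gamma_j$ as its profit per token. In this section and Appendices A.4–A.5, the tolerance is $b_j=\min\{1,\beta_j\}$, and $q_j,\bar q_j,U_j,u_j,\delta_j,d_j$ refer to it. By (1),

$$
z_j\delta_j=\Gamma_j,\qquad z_j^2\delta_j=a_jc_{j+1},\qquad \Gamma_j\le z_jb_j\le c_{j+1}. \tag{3}
$$

**Lemma 3.2 (Choice of levels).** *There is a set $J\subseteq\{0,\dots,K-1\}$, with least element $j_0$, that has the following properties. Write $A_j=\sum_{i\in J,\,i\le j}\Gamma_i$ and $A_j^-=A_j-\Gamma_j$.*

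*(a) For $i<j$ in $J$, we have $z_i\le32^{i-j}z_j$ and $\delta_j\le16^{i-j}\delta_i$.*

*(b) We have $\beta_{j_0}\ge150$ and $\sum_{j\in J}\Gamma_j\ge\varepsilon\lambda/12$.*

*(c) We have $\sum_{j\in J,\,j>j_0}a_j\,(1/A_j^--1/A_j)\le96\varepsilon$.*

From now on, only levels in $J$ bet, and sums over betting levels range over $J$. The payoff $z_iu_i$ may be unknown until the target is called. We modify it so that every higher level knows a good lower bound on it.

**Lemma 3.3 (Bets).** *For each $i\in J$ there is a function $g_i$ of a token and a state with the following properties.*

*(a) We have $g_i\le c_{i+1}$ and $\langle pg_i\rangle\ge\frac23\Gamma_i$.*

*(b) If $i>j_0$, then $\mathbb E_ig_i=0$ and $\langle p_ig_i^2\rangle\le a_ic_{i+1}$. If $i=j_0$, then $\mathbb E_i\exp(g_i/c_{i+1})=1$.*

*(c) For each $j>i$ in $J$ there is an $\mathcal F_j$-measurable $g_{ij}\le g_i$. It can be written as $g_{ij}^\circ-\kappa_{ij}$, where $\kappa_{ij}\ge0$ and*

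$$
\langle pg_{ij}^\circ\rangle\ge\Gamma_i/4,\qquad \langle p(g_{ij}^\circ)^2\rangle=O(a_ic_{i+1}),\qquad \langle p\kappa_{ij}\rangle\le4\cdot32^{i-j}a_j .
$$

The proofs are in Appendices A.4 and A.5.

### 3.2 Profit on the output

For a real sequence $w$, define its *drawdown*

$$
Z_t(w)=\max_{0\le s\le t}\Big(-\sum_{r=s+1}^tw_r\Big).
$$

It satisfies $Z_t=(Z_{t-1}-w_t)_+$. As a function of $w$, it is convex, subadditive and nonincreasing.

Along a string $y_1y_2\cdots$, a subscript $t$ means evaluation at the token $y_t$ and the state of $y_{1:t-1}$. We define indicators $\chi_{j,t}$ that say whether level $j$ bets at position $t$. Level $j_0$ always bets. For $j>j_0$, let

$$
\underline w_{j,t}=\sum_{i<j}\chi_{i,t}\,g_{ij,t}.
$$

Let $\tilde g_{j,t}$ be $g_j$ evaluated at $y_t$ and at a state resampled conditionally on its $\mathcal F_j$-information, independently for each $t$. Write $\tilde{\mathbb E}$ for the average over this resampling. Set

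$$
\chi_{j,t}=1\iff \tilde{\mathbb E}\,Z_{t-1}(\underline w_j+\chi_j\tilde g_j)\le c_{j+1}. \tag{4}
$$

Thus $\chi_{j,t}$ depends only on the tokens and the $\mathcal F_j$-information at positions before $t$. The rule does not depend on the algorithm.

**Lemma 3.4.** *If $\varepsilon$ is small enough, then along the output of any lossless algorithm,*

$$
\mathbb E\sum_{t\le n}\sum_{j}\chi_{j,t}\,g_{j,t}\ge\varepsilon\lambda n/36 .
$$

*Proof.* By losslessness, the state–token pairs along the output are IID, and a function $f$ of such a pair has mean $\langle pf\rangle$. Fix $j>j_0$ and write $c=c_{j+1}$. Put $m_t=\sum_{i<j}\chi_{i,t}\Gamma_i$, which is at most $c$ by (3). We first show that, for a universal $C$,

$$
\sum_{t\le n}\mathbb E\,[m_t(1-\chi_{j,t})]\le Cna_j. \tag{5}
$$

Let

$$
h_t=\frac{m_t}{12},\qquad \zeta_t=\sum_{i<j}\chi_{i,t}\big(g^\circ_{ij,t}-\langle pg^\circ_{ij}\rangle\big),\qquad \kappa_t=\sum_{i<j}\kappa_{ij,t}.
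$$

By Lemma 3.3 and the geometric growth of costs, $\zeta_t$ and $\chi_{j,t}\tilde g_{j,t}$ are martingale differences with second moments $O(a_jc)$. Also $\mathbb E\kappa_t=O(a_j)$, and

$$
\underline w_{j,t}+\chi_{j,t}\tilde g_{j,t}\ \ge\ (h_t+\zeta_t)+(h_t+\chi_{j,t}\tilde g_{j,t})+(h_t-\kappa_t).
$$

If $\chi_{j,t}=0$, then the drawdown $X$ of one of these three sequences has $\tilde{\mathbb E}X_{t-1}>c/3$. For (5), it suffices to show in each case that $\sum_t\mathbb E[h_t;\ \tilde{\mathbb E}X_{t-1}>c/3]=O(na_j)$.

For the first two sequences, let $V_t=(X_{t-1}-h_t)_+$. Then

$$
\mathbb EX_t^2\le\mathbb EV_t^2+O(a_jc)\le\mathbb EX_{t-1}^2-2\,\mathbb E[h_tV_t]+O(a_jc).
$$

Hence $\sum_t\mathbb E[h_tV_t]=O(na_jc)$. The variable $h_t$ does not depend on the resampling, and $\tilde{\mathbb E}X_{t-1}>c/3$ implies $\tilde{\mathbb E}V_t\ge c/4$. This gives the required bound. For the third sequence, sum the inequality

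$$
X_t\le X_{t-1}+\kappa_t-h_t\mathbf 1[X_{t-1}>c/3].
$$

This proves (5).

Now let $\phi_j=\frac1n\sum_t\mathbb E\chi_{j,t}$, let $F_j=\sum_{i\le j}\phi_i\Gamma_i$, and let $F_j^-=F_j-\phi_j\Gamma_j$. Since $m_t\le A_j^-$, inequality (5) gives $\phi_jA_j^-\ge F_j^--Ca_j$. Therefore

$$
\frac{F_j}{A_j}\ge\frac{F_j^-}{A_j^-}-Ca_j\Big(\frac1{A_j^-}-\frac1{A_j}\Big).
$$

The ratio equals 1 at $j_0$. Choose $\varepsilon\le1/(192C)$. By Lemma 3.2(c), the ratio never falls below $1/2$. By Lemmas 3.3(a) and 3.2(b), the expected profit is at least $\frac23\cdot\frac12\cdot\varepsilon\lambda n/12$. ∎

### 3.3 From profit to latency

Take a lossless algorithm of finite expected cost, and add a final call to $\mathcal M_K$ on its output. Then replace each call to $\mathcal M_l$ by calls to $\mathcal M_1,\dots,\mathcal M_l$ on the same string. This replacement multiplies the cost by at most $64/63$.

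At any time, the *level* of a string is the largest $l$ such that it is a prefix of a string already given to $\mathcal M_l$, or 0 if there is none. Along a string, define

$$
W^l_t=\sum_{r\le t}\sum_{i<l}\chi_{i,r}\,g_{i,r},\qquad S^l_t=\max_{0\le r\le t}W^l_r .
$$

A nonempty string $y_{1:t}$ of level $l$ has *credit* $S^l_t-S^l_{t-1}$, which lies in $[0,2c_l]$. Let $\Phi$ be the total credit of all strings. Initially $\Phi=0$. The algorithm need not be able to observe $\Phi$.

**Lemma 3.5.** *Given the algorithm's history, a call to $\mathcal M_{j+1}$ increases $\Phi$ by at most $6c_{j+1}$ in expectation.*

*Proof.* Write $c=c_{j+1}$, and let the call be on $y_{1:N}$. All its prefixes have level at least $j$. Nothing changes if $j\notin J$ or if no prefix has level exactly $j$. Otherwise, the prefixes of level $j$ have lengths $t_0,\dots,N$ for some $t_0$. The first of them gains at most $2c$. It remains to bound the gain on lengths $t>t_0$.

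Given the history, the states of distinct contexts are independent, each conditioned only on what has been revealed about it. For positions $t>t_0$, this is exactly the $\mathcal F_j$-information. The sequences $\chi_j$ and $\underline w_j$ are determined by the history.

If $j=j_0$, the gain is at most $\max_{t\ge t_0}\sum_{t_0<r\le t}g_{j,r}$. By Lemma 3.3(b) and the maximal inequality for nonnegative martingales, this exceeds $s$ with probability at most $e^{-s/c}$. Its mean is at most $c$.

Suppose $j>j_0$. Let $w=\sum_{i<j}\chi_ig_i$, so that $w\ge\underline w_j$, and let

$$
\Delta_t=Z_t(w+\chi_jg_j)-Z_t(w).
$$

A running maximum equals the current sum plus the drawdown. The gain is therefore

$$
\sum_{t_0<t\le N}\chi_{j,t}\,g_{j,t}+\Delta_N-\Delta_{t_0},
$$

and the sum has mean zero.

If $\chi_{j,t}=0$, then $\Delta_t$ lies between $0$ and $\Delta_{t-1}$. If $\chi_{j,t}=1$, then (4) and Jensen's inequality give $Z_{t-1}(w)\le Z_{t-1}(\underline w_j)\le c$. In that case $\Delta_{t-1}\ge-c$, and so $\Delta_t\ge-2c$. Hence $\Delta_t\ge-2c$ for all $t$.

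If level $j$ does not bet after $t_0$, then $\Delta_N\le(\Delta_{t_0})_+$. Otherwise let $t_1>t_0$ be its last bet. The drawdown recursion is monotone and 1-Lipschitz, so

$$
\Delta_N\le(\Delta_{t_1})_+\le(\Delta_{t_0})_++Z_{t_1-1}\big(\underline w_j+\chi_jg_j\mathbf 1_{t>t_0}\big)+(g_{j,t_1})_- .
$$

The last term has mean at most $c$, because $g_{j,t_1}\le c$ has mean zero. For the middle term, the variables $g_{j,t}$ with $t>t_0$ have the same conditional law as $\tilde g_{j,t}$. Adding the independent mean-zero terms $\chi_{j,t}\tilde g_{j,t}$ for $t\le t_0$ can only increase the expected drawdown, by convexity. So (4) at $t_1$ bounds its mean by $c$.

Finally, $(\Delta_{t_0})_+-\Delta_{t_0}\le2c$. Including the first prefix, the total is at most $6c$. ∎

*Proof of Theorem 3.1.* At the end, every prefix of the output has level $K$. All credits are nonnegative, so $\Phi\ge S_n^K\ge W_n^K$ along the output. Sum Lemma 3.5 over calls, using Fatou's lemma if their number is unbounded. With Lemma 3.4, this gives

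$$
\frac{\varepsilon\lambda n}{36}\le\mathbb E\Phi\le6\cdot\frac{64}{63}\,\big(\mathbb E[\text{cost}]+c_K\big).
$$

Since $\lambda\ge\Lambda$, we may take $\gamma=\varepsilon/220$. ∎

## 4 Conclusion

The optimal lossless latency of a hierarchy is determined, up to a universal constant, by one curve per model. Each curve compares that model with the target, so no pairwise statistics between drafters are needed.

The result has limits. The constants are large, and we have not run experiments. The analysis assumes independent states and exact knowledge of $p_j$ and $q_j$, which in practice would be learned. Calls are sequential and score one string. If a call may instead score a tree with $B$ leaves, simulating it by $B$ calls shows that the optimum lies between $\Omega(\Lambda/B)$ and $O(\Lambda)$. The sharp dependence on $B$, and the case of dependent states, are not settled here.

## References

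- A. Benoit, A. Cavelan, V. Le Fèvre, Y. Robert, and H. Sun. Towards optimal multi-level checkpointing. *IEEE Transactions on Computers*, 2017.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Z. Chen et al. Cascade speculative drafting for even faster LLM inference. arXiv:2312.11462, 2023.
- C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.
- L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- K. Huang, X. Guo, and M. Wang. SpecDec++: Boosting speculative decoding via adaptive candidate lengths. 2024.
- P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.
- J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
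- Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- C. Mohri, H. Kaplan, T. Schuster, Y. Mansour, and A. Globerson. Fast inference via hierarchical speculative decoding. arXiv:2510.19705, 2025.
- H. Narasimhan et al. Faster cascades via speculative decoding. *ICLR*, 2025.
- T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
- S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.
- T. Schuster et al. Confident adaptive language modeling. *NeurIPS*, 2022.
- B. Spector and C. Ré. Accelerating LLM inference with staged speculative decoding. arXiv:2308.04623, 2023.
- H. Sun et al. TriForce: Lossless acceleration of long sequence generation with hierarchical speculative decoding. arXiv:2404.11912, 2024.
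- Z. Sun et al. Block verification accelerates speculative decoding. *ICLR*, 2025.
- R. Wang et al. Polybasic speculative decoding through a theoretical perspective. *ICML*, 2025.
- M. Yin, M. Chen, K. Huang, and M. Wang. A theoretical perspective for speculative decoding algorithm. *NeurIPS*, 2024.

## A Proofs

### A.1 Proof of Lemma 2.2

Part (a) follows directly from the definition.

For (b), use the pointwise identity $(p-q)u=qu^2+b(p-\bar q)_+$ together with (a). Since $\mathbb E_j[(u+1)(b-u)]\ge0$, we have $\mathbb E_ju^2\le b$. Hence $\langle p_ju^2\rangle\le\langle qu^2\rangle+bd=\delta$. Checking $t\le\bar q$ and $t>\bar q$ separately gives

$$
t\,U(t)^2\le2(t-q)U(t)\qquad(t\ge0), \tag{6}
$$

so $\langle pu^2\rangle\le2\delta$.

For (c), $\delta=0$ would force $p=q=p_j$, which we have excluded. For monotonicity we use the following fact. If $\mathbb E_jf(p)=0$, and $f$ is nonpositive below some $t^*$ and nonnegative above it, then

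$$
\mathbb E_j[pf(p)]=\mathbb E_j[(p-t^*)f(p)]\ge0.
$$

Let $b<b'$, and let primes denote the quantities for $b'$. Then $q\le q'$, and in all cases $U(0)=-\min\{1,b\,\mathbb P_j(p>0)/\mathbb P_j(p=0)\}$.

The function $U'-U$ is nonpositive on $[0,\bar q]$ and nondecreasing afterward. Hence $\delta_j(b')\ge\delta_j(b)$.

The function $U/b-U'/b'$ is nonpositive at 0, increasing on $(0,q)$, and nonnegative at every positive $t\ge q$. Hence $\rho_j(b)\ge\rho_j(b')$. ∎

### A.2 Proof of Theorem 2.5

Fix all states. Scan a level-$(j-1)$ draft. If the output does not end in a doomed symbol, *complete* it by appending an independent level-$j$ draft. We claim that the completed output is a level-$j$ draft, and that the final pointer is uniform and independent of it.

First truncate all drafts at depth $N$, and induct on $N$. The case $N=0$ is trivial. Condition on the first input symbol, with token $y$. If it is not doomed, the rest of the input is a level-$(j-1)$ draft after $y$. By induction, scanning and completing the rest gives a level-$j$ draft $O$ and an independent uniform pointer. If the symbol is doomed, there is no rest, and the pointer is the initial uniform.

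The reconstructed point $(y,s)$ is therefore uniform under $P_{j-1}$. Given this point, $O$ is still a level-$j$ draft after $y$. The redraw step moves the mass in $\{P_j<s\le P_{j-1}\}$ uniformly onto $\{P_{j-1}<s\le P_j\}$, which has the same area. The resulting point is uniform under $P_j$.

If this point is doomed, the output stops, as it should. This includes every doomed input point that was not redrawn. Otherwise it is followed either by $O$ or by a fresh completion. In both cases, given the point, the continuation is a level-$j$ draft from the correct context.

Given the new symbol, the new pointer is uniform both on $\{s\in I\}$ and on its complement. It depends only on the point and fresh randomness, so it is independent of the completed output. This finishes the induction. Drafts are almost surely finite, so letting $N\to\infty$ proves the claim.

Applying the claim to the input after position $t$ gives the statement about the pointer. Finally, induct on $j$, starting from the base level. Each iteration of DRAFT outputs at least one symbol. Applying the claim $m$ times shows that the first $m$ symbols have the law of a level-$j$ draft, for every $m$. At level $K$, each token other than $\bot$ has law $p$. ∎

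### A.3 Proof of Lemma 2.6

Let $T$ be the input length. Say that the scan *cuts* at a position if it redraws the point there or finds it doomed. For $t<T$, condition on the first $t$ symbols and their states. Let $C_t(v)$ be the probability of a cut at some position at most $t$, when the pointer arrives at position $t$ with value $v$. Set $C_0=0$, and define

$$
D_t=\int_0^1C_t(v)\,dv,\qquad\Psi_t=\int_0^1C_t(v)(1-v)\,dv .
$$

By Theorem 2.5, the expected number of deleted symbols is $\mathbb E\sum_{t<T}D_t$. We bound it using the drift of $\Psi_t$. The state at position $t+1$ is fresh.

**Doubtful symbols.** If symbol $t+1$ is doomed, the draft ends. If it is doubtful but not doomed, there is no cut there and the pointer is refreshed, so $C_{t+1}\equiv D_t$. The latter has probability at most $d_{j-1}$.

**Trusted symbols.** Suppose the symbol is a trusted token $y$. Write $Q=Q_{j-1}(y)$ and $R=|I|/Q$, with $I$ as in the algorithm. There are three possibilities for the pointer $v$.

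- If $v\le R$, there is no cut, and the next pointer is $v/R$.
- A cut requires $vQ>P_l(y)$ for some $l\ge j$. This implies $v>1-\eta$, where $\eta=\max_{l\ge j}(1-p_l/q_{j-1})_+$.
- Otherwise $vQ\in(Q_j,P_j]$, and the pointer is refreshed.

Therefore

$$
\Psi_{t+1}\le R\int_0^1C_t(v)(1-Rv)_+\,dv+\frac{\eta^2}2+D_t\,\frac{P_j-Q_j}{Q}.
$$

Let $\theta=(1-r_j)/(1-r_{j-1})\in[1,1+2r_{j-1}]$, and let $R'=\min\{R,\theta(1+b_{j-1})\}$. We have

$$
(1-Rv)_+\le(1-v)-(R'-1)v+(R'v-1)_+,\qquad R(R'-1)\ge R'-1 .
$$

So the first term in the bound on $\Psi_{t+1}$ is at most

$$
R\Psi_t-(R'-1)(D_t-\Psi_t)+\tfrac12R(R'-1)_+^2 .
$$

**Averaging.** We need four estimates, in which tokens with $Q=0$ contribute zero.

1. Since $QR\le Q_j$, we have $\langle QR\rangle\le1-r_j$.

2. Since $Q_j-(P_{j-1}-Q)\le|I|\le Q_j$, every token satisfies
$$Q(R'-1)\ge Q_j-P_{j-1}-(p_j-\bar q_{j-1})_+.$$
Jensen's inequality, Lemma 2.2(a) and (2) give $\langle Q(R'-1)\rangle\ge r_{j-1}-r_j-d_j-d_{j-1}\ge r_j$.

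3. Let $U$ and $q$ belong to level $j-1$, and restrict to $q>0$. Then $(R'-1)_+\le2r_{j-1}+2|U(p_j)|$ and $QR\le p_j$. The function $\psi(s)=2(s-q)U(s)-qU(s)^2$ is convex. By (6), it satisfies $sU(s)^2\le2\psi(s)\le4(s-q)U(s)$. Jensen's inequality gives $\langle p_jU(p_j)^2\rangle\le4\delta_{j-1}$. Hence
$$\langle QR(R'-1)_+^2\rangle\le8r_{j-1}^2+32\delta_{j-1}.$$

4. Given $\mathcal F_{j-1}$, the sequence $(1-p_l/q_{j-1})_+$ is a submartingale in $l$. Doob's $L^2$ inequality and Lemma 2.2(b) give $\langle Q\eta^2\rangle\le4\delta_{j-1}$.

Combining these, on $\{t<T\}$,

$$
\mathbb E\big[\Psi_{t+1}\mathbf 1_{t+1<T}\mid\text{past}\big]\le\Psi_t-(r_j-d_{j-1}-d_j)D_t+4r_{j-1}^2+18\delta_{j-1}.
$$

By (2), $d_{j-1}+d_j\le r_j/2$. Since $r_{j-1}\le b_{j-1}/H$, the last two terms total at most $22\,b_{j-1}r_{j-1}/H$. Summing over $t$, with $\Psi_0=0$, gives

$$
\mathbb E\sum_{t<T}D_t\le\frac{44\cdot128}{H}\,b_{j-1}T_{j-1}\le\frac{b_{j-1}}2\,T_{j-1}.\qquad∎
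$$

### A.4 Proof of Lemma 3.2

Since $a_j\le\lambda$, we have $\beta_j\ge\beta_j(\lambda)$. By (1) and the monotonicity of $\delta_j$, this gives $a_j\beta_j^2\ge\lambda\beta_j(\lambda)^2$. With $\xi_{-1}=0$, it follows that

$$
\Gamma_j\ge\varepsilon\lambda\xi_j^2(\xi_j-\xi_{j-1}),\qquad\sum_{i\le j}\Gamma_i\ge\varepsilon\lambda\xi_j^3/3,
$$

where the sum is over all levels.

Call $j$ *kept* if $2^{-j}\Gamma_j\ge2^{-l}\Gamma_l$ for all $l>j$. Level $K-1$ is kept. If $i$ is not kept and $j$ is the next kept level, then $\Gamma_i\le2^{i-j}\Gamma_j$. So for kept $j$, the sum $B_j$ of $\Gamma_i$ over kept $i\le j$ is at least $\varepsilon\lambda\xi_j^3/6$.

Let $j_0$ be the last kept level with $\Gamma_j\ge B_j/2$. It exists because the first kept level qualifies. Let $J$ consist of the kept levels from $j_0$ onward. Then $A_j\ge B_j/2$ for $j\in J$, and $A_j^-\ge B_j/4$ if also $j>j_0$.

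For (a), use $\Gamma_j\le2^{j-i}\Gamma_i$ and $a_j\ge a_i$ to get $\beta_j\le2^{j-i}\beta_i$. This gives the bound on $z_i/z_j$. The bound on $\delta_j/\delta_i$ then follows from (3).

For (b), we have $A_{K-1}\ge\varepsilon\lambda/12$ and $\beta_{j_0}=\Gamma_{j_0}/a_{j_0}\ge1/(12\varepsilon)\ge150$.

For (c), put $A^*=\varepsilon\lambda/24$. Then $A_j^-\ge A^*\xi_j^3$, so $a_j\le\varepsilon^2\lambda\min\{1,(A_j^-/A^*)^{4/3}\}$. The sum is therefore at most

$$
\varepsilon^2\lambda\int_0^\infty\min\{1,(A/A^*)^{4/3}\}\,\frac{dA}{A^2}=96\varepsilon.\qquad∎
$$

### A.5 Proof of Lemma 3.3

**Construction.** Fix $i\in J$ and a token. The function $N(t)=U_i(t)-U_i(0)$ is concave and nondecreasing, with $N(0)=0$ and $N\le2$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu[0,t)=N(t)$. If $q_i=0$, it is an atom at zero. Concavity gives

$$
\nu[s,t)\le2(1-s/t)\qquad(0\le s<t). \tag{7}
$$

We have $u_i=U_i(0)+\int\mathbf 1[p>s]\,\nu(ds)$. Let $\tau(s)$ be the first $j\in J$ with $j>i$ and $s<\bar q_j$, or $K$ if there is none. This is a stopping time. Define

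$$
\pi_s=\mathbb P(p>s\mid\mathcal F_{\tau(s)}),\qquad\hat u=U_i(0)+\int\pi_s\,\nu(ds).
$$

Then $-1\le\hat u\le b_i$ and $\mathbb E_i\hat u=0$. Also $\mathbb E_i[\pi_s\pi_{s'}]\le\mathbb P_i(p>\max\{s,s'\})$, so $\mathbb E_i\hat u^2\le\mathbb E_iu_i^2$. Hence

$$
\langle p_i\hat u^2\rangle\le\delta_i. \tag{8}
$$

**Mean and second moment under the target.** We have $u_i-\hat u=\sum_{j\in J,\,j>i}(f_j-\mathbb E_jf_j)$, where

$$
f_j=\int_{\tau(s)=j}\big(\mathbf 1[p>s]-\mathbf 1[q_j>s]\big)\,\nu(ds).
$$

The domain of integration lies in $[0,\bar q_j)$. By (7), $f_j$ lies between $0$ and $2u_j$. Lemma 2.2 and $\mathbb E_j(u_j)_-\le b_j$ give

$$
\langle p(f_j-\mathbb E_jf_j)\rangle=\langle(p-q_j)f_j\rangle-\langle(p_j-q_j)f_j\rangle\le2\delta_j+2b_jd_j\le4\delta_j,
$$

$$
\langle p(f_j-\mathbb E_jf_j)^2\rangle^{1/2}\le2\langle pu_j^2\rangle^{1/2}+2\langle p_ju_j^2\rangle^{1/2}\le5\sqrt{\delta_j}.
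$$

Summing over $j$ with Lemma 3.2(a), we obtain

$$
\langle p\hat u\rangle\ge\tfrac{11}{15}\delta_i,\qquad\langle p\hat u^2\rangle\le\big(\sqrt2+\tfrac53\big)^2\delta_i\le10\delta_i. \tag{9}
$$

**A lower bound known at level $j$.** Define $\underline u$ like $\hat u$, but integrate only over $\{s:\tau(s)\le j\}$. Then $\underline u$ is $\mathcal F_j$-measurable and $-1\le\underline u\le\hat u$. Every omitted $s$ satisfies $s\ge\bar q_j$. The variables $p$ and $\mathbf 1[p>s]$ are positively correlated given $\mathcal F_{\tau(s)}$. With (7), this gives

$$
\langle p(\hat u-\underline u)\rangle\le\langle p\,\nu[\bar q_j,p)\rangle\le2\langle(p-\bar q_j)_+\rangle=2d_j. \tag{10}
$$

**The bets.** Let $G(t)=z_it$ if $i>j_0$, and $G(t)=c_{i+1}\log(1+t/\beta_i)$ if $i=j_0$. In both cases $G(0)=0$, and $G$ is increasing and $2z_i$-Lipschitz on $[-1,1]$. Set $g_i=G(\hat u)$ and $g_{ij}=G(\underline u)$.

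Part (b) follows from $\mathbb E_i\hat u=0$, (8) and (3). Part (a) follows from (9) and (3). For $i=j_0$ we also use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, which gives a mean of at least $(\frac{11}{15}-\frac{10}{150})\Gamma_i=\frac23\Gamma_i$.

For (c), inequality (9) gives $\langle pg_i^2\rangle=O(a_ic_{i+1})$, and (10) gives $\langle p(g_i-g_{ij})\rangle\le4z_id_j$. There are two cases.

If $\beta_j\le1$, take $g_{ij}^\circ=g_i$ and $\kappa_{ij}=g_i-g_{ij}$. Here $z_jd_j\le z_j\delta_j/b_j=a_j$, so Lemma 3.2(a) gives the bound on $\kappa_{ij}$.

If $\beta_j>1$, take $g_{ij}^\circ=g_{ij}$ and $\kappa_{ij}=0$. Here $d_j\le\delta_j\le\delta_i/16$, so $\langle pg_{ij}\rangle\ge(\frac23-\frac14)\Gamma_i\ge\Gamma_i/4$. Since $0\le\hat u-\underline u\le2$, inequality (10) also gives $\langle p(\hat u-\underline u)^2\rangle\le\delta_i/4$. Hence $\langle pg_{ij}^2\rangle=O(z_i^2\delta_i)=O(a_ic_{i+1})$. ∎
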